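# Revealing the hub of a Barabási–Albert graph takes $\sqrt d/\log d$ rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a revealing graph bandit, a learner looks for the most influential node of an unknown graph and sees only which neighbors its chosen node influences. We determine how long this takes on a Barabási–Albert graph with $d$ nodes and influence probability $p$. No strategy earns a constant share of the optimal reward in $o(\sqrt d/\log d)$ rounds, even if every round reveals a complete neighborhood. Conversely, we give a strategy, CLIC, that finds a most influential node in $O(\sqrt d/\log d)$ rounds whenever $p\ge d^{-1/2+\eta}$ for a fixed $\eta>0$. In this range the optimal number of rounds does not depend on $p$, whereas the guarantee for the BARE algorithm of Carpentier and Valko needs at least order $\sqrt d\log d/p$ rounds of exploration.

## 1 Introduction

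*Revealing graph bandits* (Carpentier and Valko, 2016) model an advertiser who has no map of a social network. The advertiser offers a product to one user at a time and learns which contacts of that user were influenced. The feedback is confined to the *first neighborhood*: the learner gets the names of some contacts, but does not see how well connected they are.

Carpentier and Valko argue that this feedback helps when a few nodes stand out. Their leading example, in both motivation and experiments, is the model of Barabási and Albert (1999). Their algorithm, BARE, explores uniformly at random, and they leave open how much could be gained by exploiting a graph generator model. Their lower bounds use specially designed influence matrices and do not address this question.

We answer it for Barabási–Albert graphs. Unless $p$ is so small that even the best node has subpolynomial influence, the problem becomes learnable exactly at the budget $\sqrt d/\log d$. Our main result is the lower bound, which holds for all adaptive strategies.

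The closest earlier work concerns *local search* in preferential attachment graphs, started by Brautbar and Kearns (2010). Borgs et al. (2012) note that a random walk meets the oldest node in $\tilde O(\sqrt d)$ steps. They show that $O(\log^4 d)$ steps suffice when the *degrees of the neighbors* are visible. For a large number of edges per node, Frieze and Pegden (2017) reduce this to $O(\omega\log d)$ for any $\omega\to\infty$. They also remark, without proof, that polylogarithmic time should be impossible if the degrees must be checked one by one. Our lower bound proves this, with the exact order, in the loopless version of the model.

Duchon et al. (2007) prove $\Omega(\sqrt d)$ bounds in related models for a different task, reaching a prescribed young node. On the bandit side, Olkhovskaya et al. (2018) study block models and Chung–Lu graphs, and compete with a quantile of the nodes.

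We borrow several ideas. Climbing by degree comes from Borgs et al. and Frieze and Pegden, and a degree-doubling property appears in Biswas et al. (2024). Selecting nodes that are reported repeatedly is the idea behind BARE and the method of Avrachenkov et al. (2014). The lower bound uses the standard switching method. It also uses the invariance of the likelihood under admissible changes of the arrival order, which is familiar from root finding (see Bubeck et al., 2017).

## 2 Local influence on Barabási–Albert graphs

### 2.1 The model

Fix $m\ge2$. We use the sequential model of Berger et al. (2014). The nodes have *ranks* $1,\dots,d$, and nodes $1$ and $2$ are joined by $m$ edges. Every node $j\ge3$ owns $m$ *slots* $(j,1),\dots,(j,m)$, and all slots are filled in lexicographic order.

A slot of $j$ picks a *target* $x<j$ with probability proportional to the current number of edges at $x$, and creates an edge $jx$. We then call $x$ a *parent* of $j$, and $j$ a *child* of $x$. Let $N(x)$ be the final set of neighbors of $x$, and let $\deg x=|N(x)|$.

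The nodes are then *labeled* by a uniformly random permutation. The learner knows $d$, $m$ and $p$, and sees only labels. In round $t$ it *pulls* any node $k_t$ and observes a set $S_t$ that contains each member of $N(k_t)$ independently with probability $p$.

The influence of $k$ is $r_k=p\deg k$, and $r_\star=\max_kr_k$. The reward and the regret after $n$ rounds are
$$L_n=\sum_{t\le n}|S_t|,\qquad R_n=\sum_{t\le n}(r_\star-r_{k_t}).$$
Probabilities and expectations include the draw of the graph. We write $\ell=\log d$. As we verify in Lemma 2, $r_\star$ is of order $p\sqrt d$.

### 2.2 Baseline: uniform exploration

For undirected graphs, the regret bound stated for BARE is of order
$$\min\big(r_\star n,\ D_\star r_\star+\sqrt{r_\star nD_\star}\big).$$
The detectable dimension $D_\star$ counts the nodes whose influence is within $\Delta_\star$ of $r_\star$. Here $\Delta_\star\ge144\,d\log(nd)/T_\star$, and the detectable horizon $T_\star$ measures the length of the uniform exploration.

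To have $D_\star<d$ one needs $\Delta_\star<r_\star$, and so $T_\star>144\,d\log(nd)/r_\star$. On our graphs this is at least of order $\sqrt d\log d/p$. The dependence on $p$ also shows in Figure 2 of Carpentier and Valko, where exploration grows from 34 to 147 rounds as $p$ falls from $1$ to $0.2$.

## 3 The CLIC algorithm and results

CLIC (*climb and collide*) has parameters $\beta$ and $M$. Define
$$\Gamma(v)=\{u\in N(v):\ d^{-2\beta}\deg v\le\deg u\le d^{-\beta}\deg v\}.$$
We extend $\Gamma$ to sets by taking unions and write $\Gamma^i$ for its iterates. The algorithm uses two operations.

- To **open** a node, pull it $\lceil\ell^2/p\rceil$ times. Take the union of the observed sets as its neighborhood.
- To **scan** an opened node $v$, put $y=d^{-2\beta}\deg v$ and $q=\lceil\ell^2/(py)\rceil$. *Test* each $u\in N(v)$ by pulling it $q$ times, and open $u$ if these pulls give a total reward of at least $qpy/2$.

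With high probability, a scan opens every neighbor of degree at least $y$, and so it determines $\Gamma(v)$.

> **Algorithm 1: CLIC**
>
> **Initialization.** Open $\lceil d^{17\beta}\rceil$ uniformly random nodes. Let $v$ be one of largest degree among them.
>
> **Climbing phase.** While $\deg v\le\sqrt d/\ell^3$: scan $v$ and all nodes of $\Gamma(v)$ and $\Gamma^2(v)$, then replace $v$ by an opened node of largest degree.
>
> **Collision phase.**
> 1. Keep each neighbor of $v$ independently with probability $\rho=M\sqrt d/(\ell^5\deg v)$.
> 2. Scan $v$, testing only the kept neighbors. Let $X$ be the set of kept members of $\Gamma(v)$.
> 3. Scan all nodes of $X$, $\Gamma(X)$, $\Gamma^2(X)$ and $\Gamma^3(X)$.
> 4. Open every node that has at least two neighbors in $\Gamma^4(X)$.
>
> **Exploitation phase.** Pull an opened node of largest degree in all remaining rounds.

**Theorem 1** (proof in Appendix A). *For all $\delta,\eta\in(0,1)$ there are $M$, $C$ and $d_0$ such that the following holds for all $d\ge d_0$ and $p\in(0,1]$. With probability at least $1-\delta$, CLIC with $\beta=\eta/40$ pulls a most influential node in every round after round*
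$$C\,\frac{\sqrt d}{\log d}+\frac{d^\eta}{p}.$$

Our main result shows that the first term is optimal, and that the second is optimal up to the factor $d^\eta$.

**Theorem 2** (proof in Section 4). *There is a constant $C$, depending only on $m$, such that the following holds for all $d\ge3$, $p\in(0,1]$ and $n\ge1$. Put $\theta=n\log d/\sqrt d$. Every strategy satisfies, for all $a\in(0,1]$,*
$$\mathbb P\Big(\max_{t\le n}r_{k_t}\ge a\,p\sqrt d\Big)\le\frac{C\theta}{a},\qquad \mathbb E L_n\le C\,\theta^{2/3}\,n\,\mathbb Er_\star. \tag{1}$$
*These bounds remain true if each pull also reveals all of $N(k_t)$. With the original feedback, we also have*
$$\mathbb EL_n\le C\big((np)^{2/3}+d^{-1/2}\big)\,n\,\mathbb Er_\star. \tag{2}$$

**Corollary 1.** *Fix $\eta\in(0,1/2]$, and let $d\to\infty$ with $p\ge d^{-1/2+\eta}$.*

1. *Regret $\mathbb ER_n=o(n\,\mathbb Er_\star)$ is achievable if and only if $n\log d/\sqrt d\to\infty$.*
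2. *If $n\ge\sqrt d/\log d$, every strategy has $\mathbb ER_n=\Omega(pd/\log d)$. For every fixed $\delta>0$, CLIC has $R_n=O(pd/\log d)$ for all $n$, with probability at least $1-\delta$.*

*Proof.* Let $n_0=\lfloor c\sqrt d/\log d\rfloor$ with $c$ small. Applying (1) to the first $\min(n,n_0)$ rounds gives $\mathbb ER_n\ge\frac12\min(n,n_0)\,\mathbb Er_\star$. This proves both lower bounds.

For the upper bounds, use Theorem 1 with $\eta/2$. On its success event, $R_n=O(r_\star\sqrt d/\log d)$. Markov's inequality for $r_\star$ then gives the second claim. By Lemma 2 and Hölder's inequality, the failure event contributes $O(\delta^{2/3}n\,\mathbb Er_\star)$ to $\mathbb ER_n$. Letting $\delta\to0$ slowly gives the first claim. ∎

## 4 Proof of Theorem 2

In this section nodes are named by their ranks, and $c,C>0$ depend only on $m$. To prove (1) we may assume $\theta\le1$.

We strengthen the feedback. A *query* of a label returns the labels of all its neighbors, with edge multiplicities. Pulls can be simulated from queries with private coins. After fixing all coins and adding queries if necessary, the learner is deterministic and queries $n$ distinct labels, one per round.

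Let $v_t$ be the node queried in round $t$, and put $Q_t=\{v_1,\dots,v_t\}$. Let $V_t=Q_t\cup N(Q_t)$ be the set of nodes seen so far. We classify round $t$ by the number of edges between $v_t$ and $Q_{t-1}$.

- With no edge, it is a *jump*.
- With two or more edges, it is a *collision*.
- With exactly one edge, let $u_t$ be its endpoint in $Q_{t-1}$. The round is an *ascent* from $u_t$ if $v_t<u_t$, and a *descent* from $u_t$ otherwise.

Put $f(x)=x^{-1/2}$ and $g(x)=(1+\log x)f(x)$. Note that
$$g(x)\le\sqrt K\,g(y)\quad\text{whenever }x\le y\le Kx. \tag{3}$$
Let $\varepsilon\le1/8$ be a constant to be fixed at the end. Until then, no other constant depends on it. Let $\xi_t$ be the event that, for all $s\le t$:

- **(G1)** $\sum_{x\in Q_s}f(x)\le\varepsilon$;
- **(G2)** $\sum_{x\in V_s}x^{-3/4}\le1/4$;
- **(G3)** every $x\notin Q_s$ has at most two edges to $Q_s$.

On $\xi_t$ we have $|V_t\cap[1,j]|\le j^{3/4}/4$ for every $j$. In particular, the nodes $1,\dots,6$ are unseen.

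Write $\mathbb P_t(E)=\mathbb P(E\cap\xi_{t-1})$ and $\mathbb E_t[U;E]=\mathbb E[U\mathbf 1_{E\cap\xi_{t-1}}]$. We will bound
$$H=\sum_{t\le n}\mathbb E_t[f(v_t)]\qquad\text{and}\qquad A=\sum_{t\le n}\mathbb E_t[g(u_t);\text{ascent}]$$
in terms of each other, and conclude that $H\le C\theta$.

### The unexplored part of the graph

An *outcome* consists of the labeling and the targets of all slots. Write $b^{(i)}=b(b+1)\cdots(b+i-1)$. The normalizing sum for each slot is deterministic. Hence an outcome in which each node $x$ is the target of $i_x$ slots has probability
$$\kappa\prod_xm^{(i_x)}, \tag{4}$$
where $\kappa$ depends only on $d$ and $m$.

After $t$ queries, a slot is *exposed* if its owner or its target lies in $Q_t$, and *free* otherwise. The *state* consists of the labeling, the set $Q_t$, and the exposed slots with their targets. States generate a filtration $(\mathcal F_t)$. The state after $t$ queries determines $\xi_t$, the node $v_{t+1}$, and the type of round $t+1$.

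**Lemma 1.** *Consider a state in which $\xi_t$ holds. Let $e_x$ be the number of exposed slots with target $x$. For a free slot $\sigma$ owned by $j$, put*
$$Z_\sigma=\sum_{x<j,\ x\notin Q_t}(m+e_x)+\#\{\text{free slots before }\sigma\}.$$

1. *The state has probability $\kappa\prod_xm^{(e_x)}\prod_{\sigma\text{ free}}Z_\sigma$.*
2. *Given the state, the free slots are filled in order. Slot $\sigma$ picks $x<j$, $x\notin Q_t$, with probability $W_x/Z_\sigma$, where $W_x$ is $m+e_x$ plus the number of earlier free slots that picked $x$.*
3. *We have $mj/3\le Z_\sigma\le Cj$. For $1\le x\le y\le d$,*
$$\sum_\sigma\frac1{Z_\sigma}=\frac12\log\frac yx+O(1). \tag{5}$$
*Here the sum runs over any set of free slots with owners in $[x,y]$ that includes all slots of the nodes in $(x,y)\setminus V_t$.*

*Proof.* The outcomes that lead to the state are exactly those obtained by giving the free slots targets outside $Q_t$. By (4), such an outcome has probability $\kappa\prod_xm^{(e_x)}$ times the product, over the free slots, of the current weight $W_x$ of the chosen target. The weights available to $\sigma$ sum to $Z_\sigma$, whatever the earlier choices were. This proves the first two claims.

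Owners of exposed slots lie in $V_t$. For $x\notin Q_t$, (G3) gives $e_x\le2\cdot\mathbf 1\{x\in V_t\}$. Therefore $Z_\sigma=2mj+O(j^{3/4})$. Also $Z_\sigma\ge m(3j/4-1)\ge mj/3$. It follows that $1/Z_\sigma=1/(2mj)+O(j^{-5/4})$. Since $\sum_{j\in V_t}1/j\le1/4$, we obtain (5). ∎

**Lemma 2.** *On $\xi_{t-1}$, conditionally on $\mathcal F_{t-1}$, the following hold.*

1. *For $x\notin Q_t$ and $i\le3$, the probability of at least $i$ edges between $x$ and $v_t$ is at most $C(f(x)f(v_t))^i$.*
2. *If $\Lambda\ge1$ and $\Lambda v_t\le d$, the probability that $v_t$ has no child in $(v_t,\Lambda v_t]\setminus V_{t-1}$ is at most $C\Lambda^{-1/2}$.*

*Unconditionally, we have $\mathbb E(\deg x)^3\le C(d/x)^{3/2}$, $\ \mathbb Er_\star^3\le C(p\sqrt d)^3$ and $\mathbb Er_\star\ge cp\sqrt d$.*

*Proof.* For the first claim, let $y<z$ be the two nodes. We may assume $z\ge3$. The weight $W_y$ starts at no more than $m+2$. Each later free slot multiplies $\mathbb EW_y^{(i)}$ by $1+i/Z_\sigma$. By (5), the value $W$ of this weight when $z$ arrives satisfies $\mathbb EW^i\le C(z/y)^{i/2}$. Each free slot of $z$ picks $y$ with conditional probability at most $CW/z$, and the claim follows.

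For the second claim, each slot of a node in $(v_t,\Lambda v_t]\setminus V_{t-1}$ is free and picks $v_t$ with conditional probability at least $1/Z_\sigma$. Now apply (5).

The same moment calculation with no queries bounds $\mathbb E(\deg x)^3$, and summing over $x$ bounds $\mathbb Er_\star^3$. It also gives $\mathbb EW_1\ge c\sqrt j$ when $j$ arrives. So slot $(j,1)$ picks node $1$ with probability at least $c/\sqrt j$, and $\mathbb E\deg1\ge c\sqrt d$. ∎

### The rank of the next query

**Lemma 3.** *For all $t$, $u$ and $x$,*
$$\begin{aligned}
\mathbb P_t(\text{jump to }x)&\le2/d,\\
\mathbb P_t(\text{descent from }u\text{ to }x)&\le C(xd)^{-1/2}\,\mathbb P_t(\text{descent from }u)&&\text{if }x\le d/2,\\
\mathbb P_t(\text{ascent from }u\text{ to }x)&\le C(xu)^{-1/2}\,\mathbb P_t(\text{ascent from }u)&&\text{if }x<u/2.
\end{aligned}$$

*Proof.* Take a state after $t-1$ queries that belongs to the event on the left. Choose $x'\notin V_{t-1}$ as specified below. Exchange the labels of $x$ and $x'$, and transfer the edge between $x$ and $Q_{t-1}$, if there is one, to $x'$.

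The first $t-1$ answers are unchanged, so the learner now queries $x'$. For fixed $x$, the new state determines both $x'$ and the old state. Primes below refer to the new state.

*Jumps.* There are at least $3d/4$ choices of $x'$. Each preserves $\xi_{t-1}$ and the probability of the state.

*Descents.* Choose $x'\in(d/2,d]\setminus V_{t-1}$, which leaves at least $d/4$ choices. The exposed slot $(x,i)$ becomes free, and $(x',i)$ becomes exposed with target $u$. Since $x'>x$, the event $\xi_{t-1}$ is preserved. The free slots strictly between these two have $Z'_\sigma=Z_\sigma+1$. All other factors common to the two states are unchanged. By Lemma 1, the ratio of the old probability to the new one is
$$\frac{Z_{(x',i)}}{Z'_{(x,i)}}\prod_{\sigma\text{ between}}\Big(1-\frac1{Z'_\sigma}\Big)\le C\,\frac{x'}x\sqrt{\frac x{x'}}\le C\sqrt{\frac dx}.$$

*Ascents.* Choose $x'\in[u/2,u)\setminus V_{t-1}$. Since $u\in V_{t-1}$, there are at least $\lfloor u/2\rfloor-(u/4-1)\ge u/4$ choices. The slot of $u$ with target $x$ now has target $x'$, and again $\xi_{t-1}$ is preserved. The values $e_x=1$ and $e_{x'}=0$ are exchanged. We have $Z_\sigma=Z'_\sigma+1$ for owners in $(x,x']$, and $Z_\sigma=Z'_\sigma$ otherwise. The ratio is therefore
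$$\prod_{\sigma\text{ with owner in }(x,x']}\Big(1+\frac1{Z'_\sigma}\Big)\le C\sqrt{u/x}.$$

In each case, summing over $x'$ and over the old states proves the claim. ∎

Let $\Lambda\ge256$ be a constant chosen below, and call a descent *short* if $v_t\le\Lambda u_t$. We sum Lemma 3 over $x$. In the ranges it excludes, we use $f(x)\le\sqrt{2/d}$ for descents and $f(x)\le\sqrt2f(u)$ for ascents. This gives
$$\mathbb E_t[f(v_t);\text{jump or descent}]\le\frac{C\ell}{\sqrt d},\qquad \mathbb E_t[f(v_t);\text{ascent}]\le C\,\mathbb E_t[g(u_t);\text{ascent}]. \tag{6}$$
Similarly, $\mathbb P_t(\text{short descent from }u)\le C\sqrt{\Lambda u/d}\ \mathbb P_t(\text{descent from }u)$, a bound that is trivial when $\Lambda u>d/2$. Hence
$$\sum_{t\le n}\mathbb E_t[g(u_t);\text{short descent}]\le C\sqrt\Lambda\,\theta. \tag{7}$$

### Nodes that are seen twice

Let $\lambda_t=f(v_t)$ if $\xi_{t-1}$ holds and $\sum_{s\le t}f(v_s)\le\varepsilon$, and let $\lambda_t=0$ otherwise. Then $\lambda_t$ is $\mathcal F_{t-1}$-measurable, $\sum_t\lambda_t\le\varepsilon$, and $\mathbb E\sum_t\lambda_t\le H$.

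If $\lambda_t>0$ and $x\notin Q_t$, let $Y_t(x)$ be the number of edges between $x$ and $v_t$. Otherwise let $Y_t(x)=0$. Put $Y(x)=\sum_tY_t(x)$. By Lemma 2,
$$\mathbb P(Y_t(x)\ge i\mid\mathcal F_{t-1})\le C(\lambda_tf(x))^i\qquad(i\le3).$$
We claim that, for $i=1,2,3$ and every $s\ge0$,
$$\mathbb P\Big(\sum_{t>s}Y_t(x)\ge i\ \Big|\ \mathcal F_s\Big)\le C\varepsilon^{i-1}f(x)^i\ \mathbb E\Big[\sum_{t>s}\lambda_t\ \Big|\ \mathcal F_s\Big].$$
The event requires some $t>s$ and $1\le j\le i$ with $Y_t(x)\ge j$ and $\sum_{t'>t}Y_{t'}(x)\ge i-j$. By induction on $i$, the second condition has probability at most $C(\varepsilon f(x))^{i-j}$ given $\mathcal F_t$. Summing over $t$ and $j$, and using $\lambda_t^j\le\varepsilon^{j-1}\lambda_t$, proves the claim. In particular,
$$\mathbb P(Y(x)\ge i)\le C\varepsilon^{i-1}x^{-i/2}H. \tag{8}$$

Let $\mathcal C=\{x:Y(x)\ge2\}$. On $\xi_s$, this set contains every $x\notin Q_s$ that has two edges to $Q_s$. Since $\sum_xg(x)/x<\infty$, (8) gives
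$$\mathbb E\sum_{x\in\mathcal C}g(x)\le C\varepsilon H. \tag{9}$$
This bounds the contribution of collisions to $H$. Together with (6), we get
$$H\le C(\theta+A+\varepsilon H). \tag{10}$$

### Bounding the ascents

Consider an ascent from $u$ in round $t$, on $\xi_{t-1}$. We assign it to the first of the following cases that applies, and bound the contribution of each case to $A$. A node has at most $m$ parents, so it is the source of at most $m$ ascents.

**First case: $\Lambda u>d$.** Here $g(u)\le2\ell\sqrt{\Lambda/d}$. The contribution is at most $2\sqrt\Lambda\,\theta$.

**Second case: $u$ has no child in $(u,256u]$.** We show that the learner cannot tell $u$ from a much younger node. For $u'\in(128u,256u]$, move $u$ to rank $u'$ and decrease the ranks in $(u,u']$ by one. Labels, slots and edges travel with their nodes.

Every parent still precedes its children, and nodes $1$ and $2$ do not move. The result is therefore an outcome, and by (4) it has the same probability. The labeled graph is unchanged, so the learner behaves in the same way and (G3) is unaffected.

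The moved node lies in both $Q_{t-1}$ and $V_{t-1}$, so no rank outside either set increases. The sum of a decreasing function of rank over the complement of either set therefore cannot decrease. Its sum over the set itself thus cannot increase. So (G1) and (G2) still hold at time $t-1$, and by inclusion at all earlier times.

For fixed $u$ and $u'$ the map is injective. Hence
$$\mathbb P_t(\text{ascent from }u,\text{ second case})\le\frac1{128u}\sum_{128u<u'\le256u}\mathbb P_t(\text{ascent from }u').$$
By (3), $g(u)\le16g(u')$. For fixed $u'$, the sum of $1/u$ over the integers $u\in[u'/256,u'/128)$ is at most $2$. The contribution is at most $(16\cdot2/128)A=A/4$.

**Third case: $u$, or a child $y\le\Lambda u$ of $u$, belongs to $\mathcal C$.** Charge the ascent to that member of $\mathcal C$. Each member is charged at most $m+m^2$ times. By (3) and (9), the contribution is at most $C\sqrt\Lambda\,\varepsilon H$.

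**Fourth case: some child $y\le\Lambda u$ of $u$ was not queried before $u$.** Since $y\notin\mathcal C$, there are two possibilities.

- If $y\in Q_{t-1}$, it was queried by a short descent from $u$. Charge the ascent to that descent. Each descent is charged at most $m$ times.
- If $y\notin Q_{t-1}$, it has exactly one edge to $Q_{t-1}$, and this edge ends at $u$. The same is true of $v_t$. Exchange the labels of $v_t$ and of the oldest such $y$. This preserves the probability, the first $t-1$ answers and $\xi_{t-1}$. It turns round $t$ into a short descent from $u$. The map is at most $m$-to-one, because $v_t$ was a parent of $u$.

By (7), the contribution is at most $C\sqrt\Lambda\,\theta$.

**Fifth case: none of the above.** Let $s<t$ be the round with $v_s=u$. All children of $u$ up to rank $\Lambda u$ lie in $Q_{s-1}$, and one of them has rank at most $256u$. Since $u\notin\mathcal C$, round $s$ was an ascent from that child. So $g(u)\le16g(u_s)$.

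Moreover, $\Lambda v_s\le d$ and $v_s$ has no child in $(v_s,\Lambda v_s]\setminus V_{s-1}$. Given $\mathcal F_{s-1}$, this has probability at most $C\Lambda^{-1/2}$ by Lemma 2. Each round $s$ is charged at most $m$ times, so the contribution is at most $C\Lambda^{-1/2}A$. We fix $\Lambda$, depending only on $m$, so that this is at most $A/4$.

### Conclusion of the proof

The five cases give $A\le A/2+C(\theta+\varepsilon H)$. Substituting into (10) gives $H\le C\theta+C\varepsilon H$. We now fix $\varepsilon$ with $C\varepsilon\le1/2$ and obtain
$$H\le C\theta.$$

Suppose that $\xi_n$ fails, and consider the first $t$ for which $\xi_t$ fails. If (G1) fails at $t$, then $\sum_sf(v_s)\mathbf 1_{\xi_{s-1}}>\varepsilon$. This has probability at most $H/\varepsilon$. Otherwise $\lambda_s>0$ for all $s\le t$, and $Q_t$ contributes at most $1/8$ to the sum in (G2). Then either $\sum_xx^{-3/4}\mathbf 1\{Y(x)\ge1\}>1/8$, or $Y(x)\ge3$ for some $x$. By (8), each of these events has probability at most $CH$. Hence
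$$\mathbb P(\xi_n^c)\le C\theta.$$

On $\xi_{t-1}$, Lemma 2 and (G3) give $\mathbb E[\deg v_t\mid\mathcal F_{t-1}]\le2+C\sqrt d\,f(v_t)\le C\sqrt d\,f(v_t)$. Therefore
$$\mathbb E\Big[\mathbf 1_{\xi_n}\max_{t\le n}\deg v_t\Big]\le C\sqrt d\,\theta.$$
All pulled nodes lie in $Q_n$, so Markov's inequality gives the first bound in (1). By Hölder's inequality and Lemma 2,
$$\mathbb EL_n\le n\,\mathbb E\max_{t\le n}r_{v_t}\le Cnp\sqrt d\,\theta+n(\mathbb Er_\star^3)^{1/3}(C\theta)^{2/3}\le C\theta^{2/3}\,n\,\mathbb Er_\star.$$

For (2), return to the original feedback and fix the strategy's coins. The labels it pulls as long as all observations are empty do not depend on the graph. Each of them has expected degree at most $2m$. Thus some observation is nonempty with probability at most $2mnp$, and
$$\mathbb EL_n\le2mnp+n(\mathbb Er_\star^3)^{1/3}(2mnp)^{2/3}.$$
With Lemma 2, this proves (2). ∎

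### 4.1 Discussion

**The logarithm.** Informally, a random neighbor has rank $x$ with probability about $(xd)^{-1/2}$, and its degree is then about $\sqrt{d/x}$. A query thus reveals about $\log d$ edges on average. About $\sqrt d$ edges must be revealed before one ends at a leading hub. Theorem 2 shows that adaptivity cannot improve this rate. Theorem 1 shows that a small $p$ need not reduce it, because only a few nodes have to be opened.

**The value of the second neighborhood.** If every revealed node came with its degree, CLIC would need no tests. The proof of Theorem 1 would then give $d^\eta/p$ rounds for any $\eta>0$. Without this information, the probability of even *seeing* the oldest node within $n$ rounds is at most $Cn\log d/\sqrt d$, since that node is unseen on $\xi_n$.

## 5 Conclusion

On Barabási–Albert graphs with $p\ge d^{-1/2+\eta}$, exploiting the model shortens the exploration from at least order $\sqrt d\log d/p$ to order $\sqrt d/\log d$, and no further improvement is possible. For smaller $p$, our bounds differ by a factor $d^{o(1)}$. The guarantee for CLIC is asymptotic and holds in probability, and its constants are not meant for practical use. The corresponding threshold for other attachment rules remains open.

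## Appendix A: Proof of Theorem 1

Constants may now depend on $m$, $\beta$ and $\delta$, but not on $p$ or $M$. We take $d$ large and recall that $\beta\le1/40$. The notation $\asymp$ means equality up to such constants.

**Lemma 4.** *There is a constant $J$ such that, with probability at least $1-\delta$, every most influential node has rank at most $J$ and the following hold.*

- **(P1)** *At least $cd^{1-16\beta}$ nodes have degree at least $d^{7\beta}$.*
- **(P2)** *Any two nodes have at most $\ell^4$ common neighbors.*
- **(P3)** *If $\deg v\ge d^{3\beta}$, then $v$ has at most $d^{3\beta}$ neighbors of degree at least $\frac14d^{-2\beta}\deg v$, and $\sum_{u\in\Gamma(v)}\deg u\le C\ell\deg v$.*
- **(P4)** *If $d^{7\beta}\le\deg v\le\sqrt d/\ell^3$, some node of $\Gamma^2(v)$ has a neighbor of degree at least $2\deg v$.*
- **(P5)** *If $\deg v>\sqrt d/\ell^3$ and $k\le J$, there are at least $c\ell^5\deg v/\sqrt d$ pairs $(u_i,z_i)$ with $u_i\in\Gamma(v)$ and $z_i\in\Gamma^4(u_i)\cap N(k)$. The $u_i$ are distinct, and so are the $z_i$.*

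*Proof.* We use two results of Berger et al. (2014). Let $\psi_1=1$, and let $\psi_j\sim\mathrm{Beta}(m,(2j-3)m)$ be independent for $j\ge2$. Put $F_j=\prod_{j<i\le d}(1-\psi_i)$.

- By their Theorem 2.1, the graph can be generated as follows. Given $\psi$, the slots are independent, and a slot of $j$ picks $x<j$ with probability $\psi_xF_x/F_{j-1}$.
- By their Lemma 3.1, for each $\gamma>0$ there is $K$ such that, with probability at least $1-\gamma$, we have $|F_j-\sqrt{j/d}|\le\gamma\sqrt{j/d}$ for all $K\le j\le d$.

**Weights.** Put $w_j=d\psi_jF_j$ and $h_j=\sqrt{d/j}$. Call $j$ *regular* if $1/2\le j\psi_j\le1$. With probability at least $1-\delta/4$:

1. $F_j\asymp\sqrt{j/d}$ for all $j$;
2. $j\psi_j\le C\ell$ for all $j$, and $\sum_j\psi_j\le C\ell$;
3. every interval $[i,2i)\subseteq[\ell^2,d]$ contains at least $ci$ regular nodes.

The first property follows from the cited lemma, because the factors $1-\psi_i$ with $2\le i\le K$ are positive and their laws do not depend on $d$. The second follows from the Beta tail bound $\mathbb P(j\psi_j>y)\le Ce^{-cy}$ and Markov's inequality. The third follows from Chernoff's bound, since $2mj\psi_j$ converges in law to a Gamma variable.

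Condition on such a $\psi$. Then $w_j\le C\ell h_j$ for all $j$, and $w_j\asymp h_j$ for regular $j$, including $j=1$. Moreover,
$$\mathbb P(\text{a given slot of }j\text{ picks }x)\asymp w_xh_j/d\qquad(x<j). \tag{11}$$
Each use of Chernoff's bound below has failure probability $O(d^{-3})$, so it holds for all nodes, or pairs of nodes, at once. At most $m$ neighbors of any node are not its children.

**Degrees.** By (11), the number of children of $v$ has mean at most $Cw_v$. The mean is at least $cw_v$ when $v\le d/2$, and $w_v\le C\ell$ otherwise. Chernoff's bound gives
$$cw_v-\ell^2\le\deg v\le Cw_v+\ell^2\qquad\text{for all }v. \tag{12}$$
The regular nodes in $[d^{1-16\beta},2d^{1-16\beta})$ now give (P1).

We also get $\deg1\ge c\sqrt d$. By Lemma 2, some node of rank above $J$ reaches this degree with unconditional probability at most $CJ^{-1/2}$. Fix $J$ so that this is at most $\delta/4$. After discarding a further set of $\psi$ of probability $\delta/4$, we may assume $w_k\ge c\sqrt d$ for all $k\le J$.

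**Proof of (P2) and (P3).** The number of common children of $u$ and $v$ has mean at most $C\sum_jw_uw_vh_j^2/d^2\le C\ell^3$. Chernoff's bound gives (P2).

By (12), a neighbor $u$ counted in the first part of (P3) has $h_u\ge y:=cd^{-2\beta}w_v/\ell$. The number of children of $v$ with $h_u\ge y$ has mean at most $Cw_v/y\le Cd^{2\beta}\ell$. Chernoff's bound gives the first part.

A node $u\in\Gamma(v)$ has $\deg u\asymp w_u\le w_v$. The sum of $w_u$ over the children of $v$ with $w_u\le w_v$ has independent terms in $[0,w_v]$. Its mean is at most
$$Cw_v\sum_u\frac{w_uh_u}d\le Cw_v\sum_u\psi_u\le C\ell w_v.$$
Chernoff's bound gives the second part.

**The first slots.** For $w_v\ge d^{2\beta}$, let $\Gamma_0(v)$ be the set of regular nodes $u$ whose first slot picks $v$ and which satisfy
$$d^{-5\beta/3}w_v\le h_u\le d^{-4\beta/3}w_v.$$
This range of ranks lies in $(\max(v,\ell^2),d]$ and contains at least $c\ell$ disjoint intervals $[i,2i)$. By (11), the sum $\sum_{u\in\Gamma_0(v)}h_u$ has mean at least $c\ell w_v$. Its terms are at most $d^{-\beta}w_v$, so Chernoff's bound shows that it is at least $c\ell w_v$.

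The sets $\Gamma_0(v)$ are disjoint for distinct $v$. Iterating gives
$$\sum_{z\in\Gamma_0^i(v)}h_z\ge c\,\ell^iw_v\qquad\text{for }1\le i\le4\text{ and }w_v\ge d^{2\beta i}. \tag{13}$$
Whenever (12) holds, $\Gamma_0(v)\subseteq\Gamma(v)$. The sets $\Gamma_0(v)$ and the event (13) depend only on $\psi$ and the first slots. We condition on these, so that the second slots remain independent with law (11). We intersect with (12) only afterwards.

**Proof of (P4).** Let $cd^{7\beta}\le w_v\le C\sqrt d/\ell^3$. Put $i=c_1d/w_v^2$ for a small constant $c_1$, and note that $i\ge\ell^2$. The regular nodes in $[i,2i)$ are older than all nodes of $\Gamma_0^2(v)$, and their total weight is at least $cd/w_v$. On (12), their degrees are at least $2\deg v$.

The second slot of $z\in\Gamma_0^2(v)$ picks one of them with probability at least $ch_z/w_v$. By (13), no such slot does so with probability at most $e^{-c\ell^2}$. A union bound over $v$ gives (P4).

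**Proof of (P5).** Let $w_v\ge c\sqrt d/\ell^3$ and $k\le J$. Call $u\in\Gamma_0(v)$ *successful* if the second slot of some $z\in\Gamma_0^4(u)$ picks $k$. By (11) and (13), this has probability at least
$$1-\exp\big(-c\ell^4h_u/\sqrt d\big)\ge c\,\ell^4h_u/\sqrt d,$$
where we used $h_u\le d^{1/2-\beta}$.

The sets $\Gamma_0^4(u)$ are disjoint, so these events are independent. Their probabilities sum to at least $c\ell^5w_v/\sqrt d\ge c\ell^2$. Chernoff's bound gives (P5).

The total failure probability is at most $3\delta/4+o(1)$. ∎

**The operations are accurate.** Fix a graph with the properties in Lemma 4. An opening misses a neighbor with probability at most $de^{-\ell^2}$. The total reward in a test of $u$ is $\mathrm{Binomial}(q\deg u,p)$, and $qpy\ge\ell^2$. So, except with probability $e^{-\ell^2/12}$, the test accepts if $\deg u\ge y$ and rejects if $\deg u<y/4$.

The counts below show that only polynomially many operations take place before the first error or the exploitation phase. Hence all operations are accurate with probability $1-o(1)$. By (P3), an accurate scan of a node $v$ with $\deg v\ge d^{3\beta}$ takes at most
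$$\deg v+\ell^2d^{2\beta}/p+d^{3\beta}\lceil\ell^2/p\rceil\le\deg v+d^{4\beta}/p \tag{14}$$
rounds.

**Initialization and climbing.** The initialization takes at most $d^{18\beta}/p$ rounds. By (P1), it finds a node of degree at least $d^{7\beta}$ with probability $1-o(1)$. Every node scanned afterwards then has degree at least $d^{3\beta}$.

By (P3) and (14), one climbing iteration takes at most $C\ell^2\deg v+3d^{10\beta}/p$ rounds. By (P4), it at least doubles $\deg v$. Summing the geometric series up to $\sqrt d/\ell^3$ bounds the length of the phase by $C\sqrt d/\ell+d^{11\beta}/p$.

**Collision phase.** We have $\rho\le M/\ell^2\le1$. By (P3) and (14), the scans take at most
$$\#\{\text{kept neighbors}\}+C\ell^3\sum_{u\in X}\deg u+d^{17\beta}/p$$
rounds. Given $v$, the first two terms have expectation at most $C\rho\ell^4\deg v=CM\sqrt d/\ell$. With probability at least $1-\delta$, they are at most $CM\sqrt d/(\delta\ell)$.

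The set $\Gamma^4(X)$ has at most $d^{15\beta}$ nodes, and all of them have been opened. By (P2), step 4 opens at most $d^{30\beta}\ell^4$ nodes. It therefore takes at most $d^{31\beta}/p$ rounds.

Finally, fix $k\le J$. The number of kept nodes among the $u_i$ of (P5) is binomial with mean at least $cM$. Choose $M$ so that this number is at least two with probability at least $1-\delta/J$. In that event $k$ has two neighbors in $\Gamma^4(X)$ and is opened. So, with probability at least $1-\delta$, all nodes of rank at most $J$ are opened, and CLIC selects a most influential node.

The terms involving $1/p$ sum to at most $d^{40\beta}/p=d^\eta/p$. The total failure probability is at most $3\delta+o(1)$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎
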